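# Optimal-Time Approximation of the Convex Search Game with Bounds and a Fixed Number of Moment Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dambreville and Le Cadre studied a search game on $n$ cells in which the target distribution and the search effort obey lower and upper bounds. They solved it by nested bisection, using the inverses of the nondetection functions and of their derivatives. We compute a feasible $\varepsilon$-saddle point deterministically with $O(n\log(1/\varepsilon))$ exact arithmetic operations and function evaluations. The nondetection functions need only be continuous and convex. The searcher has one budget, and the target may obey any fixed number of additional linear constraints. The constant depends on that number alone. A matching lower bound holds for randomized algorithms that access the functions by evaluation, even when the target distribution is known.

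**Keywords:** search game; resource allocation; moment constraints; computational complexity

## NOTATIONS

$E$, $n$: Search space and its number of cells

$\varphi(x)$, $\phi_o$: Local and total search effort

$\alpha(x)$, $A_o$: Target distribution and its total mass

$p_x(t)$: Probability of missing a target in cell $x$ under effort $t$

$\lg$: Logarithm to the base $5/4$

## 1. INTRODUCTION

In the search theory of Koopman [15] and de Guenin [6], effort is allocated against a known target distribution. Nakai [19] solved the opposite case, where the target chooses its cell freely. Dambreville and Le Cadre [5] joined the two models by bounding the probability and the effort in each cell. They also proposed the study of more general constraints on the mixed strategy of the target. This paper determines the complexity of approximating their game from function values, and allows a fixed number of such further linear constraints.

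**Earlier work.** The main result of [5] expresses a saddle point through two multipliers, which are found by nested bisection. It assumes $p_x'<0<p_x''$ and uses the inverses of $p_x$ and $p_x'$. No complexity bound is stated. Computing each multiplier to $\log(1/\varepsilon)$ bits takes order $n\log^2(1/\varepsilon)$ inversions, and a third logarithm appears if the inversions are themselves done by bisection. With explicit inverses, a cutting-plane method on the two multipliers can save one logarithm, but the precision it needs depends on the data.

For a known distribution, the allocation algorithms of Frederickson and Johnson [10] and Hochbaum [12], run on about $n/\varepsilon$ units of effort, take $O(n\log(1/\varepsilon))$ operations and use values only. An outer search over the target's multiplier then gives order $n\log^2(1/\varepsilon)$ for the game. We know of no better published running time in this model.

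Among general methods, Dong et al. [7] minimize decomposable convex functions of total dimension $n$ with $O(n\log(n/\varepsilon))$ subgradient queries. Their accuracy is relative to a Lipschitz constant and a radius, and their running time has a further polynomial factor. The nearly linear interior-point method of [8] needs explicit barriers and has extra logarithmic factors in $n$. Exact algorithms are known for related games with bilinear payoffs [1, 11].

**Contribution.** For continuous convex $p_x$, one search budget, and a fixed number of linear constraints on the target besides the bounds, we prove that the complexity is $\Theta(n\log(1/\varepsilon))$ in unit-cost real arithmetic. The upper bound counts all operations and produces both strategies. It involves no slope, budget size or condition number.

**Method.** Each cell carries a grid that becomes geometrically coarser away from the current effort. Optimizing on these grids reduces the error by a constant factor. A logarithmic reward for long moves keeps the grids coarse enough that every nearly optimal allocation is only $O(n)$ grid steps away in total. One round therefore takes linear time.

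Several ingredients are classical. Local piecewise linear models and scaling appear in [4, 13, 18]. The reward is modeled on the logarithmic barrier of interior-point methods. Large simplices are used to round convex bodies as in [16]. The lower bound adapts the nested-interval and string-guessing arguments of [3, 20].

## 2. BOUNDING AND MOMENT CONSTRAINTS

**Definition.** Put $I_x=[\varphi_1(x),\varphi_2(x)]$. The strategy sets, both assumed nonempty, are

$$\mathcal R=\Big\{\varphi\in\prod_x I_x:\ \sum_x\varphi(x)=\phi_o\Big\},\qquad 
\mathcal A=\Big\{\alpha:\ \alpha_1\le\alpha\le\alpha_2,\ \sum_x\alpha(x)a_x=b\Big\}.$$

Here $\alpha_1\ge0$ and $a_x,b\in\mathbb R^k$. The first of the $k$ equations is $\sum_x\alpha(x)=A_o\le1$. Each $p_x:I_x\to[0,1]$ is continuous and convex. The payoff and the value are

$$P_{nd}(\alpha,\varphi)=\sum_x\alpha(x)p_x(\varphi(x)),\qquad v=\min_{\varphi\in\mathcal R}\max_{\alpha\in\mathcal A}P_{nd}(\alpha,\varphi).$$

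The game of [5] has $k=1$. Further equations can prescribe the mean position of the target, its second moments, or the probabilities of overlapping regions.

Inequalities are also allowed. Each is turned into an equation by a bounded slack cell with $I_x=\{0\}$ and $p_x=0$, which does not enter the first equation. In all cases, with $e$ the first unit vector,

$$0\le p_x\le a_x\cdot e,\qquad b\cdot e\le1. \tag{1}$$

An *$\varepsilon$-saddle point* is a pair $(\alpha_\varepsilon,\varphi_\varepsilon)\in\mathcal A\times\mathcal R$ such that

$$\max_{\alpha\in\mathcal A}P_{nd}(\alpha,\varphi_\varepsilon)-\min_{\varphi\in\mathcal R}P_{nd}(\alpha_\varepsilon,\varphi)\le\varepsilon .$$

An *operation* is an exact addition, subtraction, multiplication, division or comparison of reals, or an evaluation of one $p_x$ at one point.

**THEOREM 1:** For each fixed $k$, a deterministic algorithm computes an $\varepsilon$-saddle point of every such game in $O(n\log(1/\varepsilon))$ operations, for $0<\varepsilon\le1/2$. The constant depends only on $k$.

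**THEOREM 2:** There are absolute constants $c,\varepsilon_0>0$ with the following property. For $n\ge2$ and $0<\varepsilon\le\varepsilon_0$, any randomized algorithm that finds an $\varepsilon$-saddle point with probability at least $2/3$ makes at least $cn\log(1/\varepsilon)$ evaluations in expectation on some instance. This holds for $k=1$, $\alpha_1=\alpha_2$, and smooth functions with $p_x(0)=1$ and $p_x'<0<p_x''$, even if each evaluation also returns all derivatives.

**Tools.** We use three known deterministic algorithms.

- **(T1)** The $J$ smallest items of $n$ sorted lists, each read sequentially from its head, can be found in $O(n+J)$ operations ([9]; [14, Theorem 4.1]).
- **(T2)** A linear program with $J$ bounded variables and one equation can be solved in $O(J)$ operations by median partitioning [2].
- **(T3)** In fixed dimension, a sum of $n$ maxima of two affine functions, if bounded below, can be minimized in $O(n)$ operations ([21], based on [17]).

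## 3. APPROXIMATE OPTIMALITY CONDITIONS

### 3.1. Stating the Conditions

**Dual function.** Let $\psi_x(t)=\max(\alpha_1(x)t,\alpha_2(x)t)$. For $\lambda\in\mathbb R^k$ and $u\in\mathbb R^E$, put

$$F(\lambda,u)=\max_{\alpha_1\le\alpha\le\alpha_2}\Big[\alpha\cdot u+\Big(b-\sum_x\alpha(x)a_x\Big)\cdot\lambda\Big]=b\cdot\lambda+\sum_x\psi_x(u_x-a_x\cdot\lambda). \tag{2}$$

This function is jointly convex and nondecreasing in $u$. By linear programming duality, $\min_\lambda F(\lambda,u)=\max_{\alpha\in\mathcal A}\alpha\cdot u$.

**Plans.** A *plan* is a triple $z=(\lambda,m,s)$ with a multiplier $\lambda\in\mathbb R^k$, a center $m\in\mathcal R$, and a spread $s\ge0$ such that $m_x\pm s_x\in I_x$. Writing $p(y)=(p_x(y_x))_x$, its cost is

$$C(z)=\tfrac12F(\lambda,p(m+s))+\tfrac12F(\lambda,p(m-s)).$$

The cost is convex and satisfies $C(z)\ge F(\lambda,p(m))\ge v$. Some plan $z^*$ has cost exactly $v$. Let $\Omega_\delta$ be the convex set of plans of cost at most $v+\delta$, and $\Lambda_\delta$ the set of their multipliers.

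Fix the constants

$$R=480^k k!,\qquad N=(18Rk+1)^k+k+2,\qquad \Gamma=192N,\qquad K=170+\lceil\lg(16\Gamma)\rceil .$$

Cells for which $I_x$ is a point contribute to costs, but they are omitted from all sums involving a division by $w_x$.

**DEFINITION 1:** A *$\delta$-state* consists of a base plan $(\lambda^c,\varphi^c,w)$ and plans $z^0,\dots,z^k\in\Omega_\delta$. We require $w_x>0$ unless $I_x$ is a point. With

$$u^c=\tfrac12p(\varphi^c+w)+\tfrac12p(\varphi^c-w),\qquad d_x(z)=|m_x-\varphi^c_x|+s_x,\qquad D(z)=\sum_x\lg\Big(1+\frac{d_x(z)}{w_x}\Big),$$

we also require:

- **(S1)** $F(\lambda^c,u^c)\le v+\delta$.
- **(S2)** The multipliers of $z^0,\dots,z^k$ span a nondegenerate simplex $S$, and $\operatorname{vol}\Lambda_\delta\le R\operatorname{vol}S$.
- **(S3)** $D(z)\le Kn$ for every $z\in\Omega_\delta$.

For the rest of this section, fix a $\delta$-state and put $z^c=(\lambda^c,\varphi^c,0)$. Since $p(\varphi^c)\le u^c$, we have $z^c\in\Omega_\delta$. Note that $d_x(z)$ is a seminorm of $z-z^c$. The *coordinates of $S$* are the affine coordinates in which its vertices are $0$ and the unit vectors.

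**PROPOSITION 1:** In the coordinates of $S$, we have $\Lambda_\delta\subset[-R,R]^k$. Moreover, $D(z)\le(2K+\lg t)n$ for all $t\ge1$ and $z\in\Omega_{t\delta}$.

**PROOF OF PROPOSITION 1:** Replacing the $i$th vertex of $S$ by $\lambda\in\Lambda_\delta$ multiplies its volume by $|\lambda_i|$. The new simplex lies in $\Lambda_\delta$, so $|\lambda_i|\le R$.

Next, $z_t=z^*+(z-z^*)/t$ lies in $\Omega_\delta$, and $d_x(z)\le t\,d_x(z_t)+t\,d_x(z^*)$. Hence

$$1+d_x(z)/w_x\le t\,\big(1+d_x(z_t)/w_x\big)\big(1+d_x(z^*)/w_x\big).$$

Take logarithms, sum, and apply (S3) twice. □

### 3.2. Interpolating on a Geometric Grid

The grid of cell $x$ consists of the ends of $I_x$ and those points

$$\varphi^c_x\pm w_x\big((5/4)^j-1\big),\qquad j=0,1,\dots,$$

that lie in $I_x$. Let $\hat p_x\ge p_x$ be the convex piecewise linear interpolant on this grid. Let $\hat C\ge C$ be the cost computed with $\hat p$. Grid points are generated and evaluated only on demand.

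**PROPOSITION 2:** Let $Y$ be a random variable in $I_x$ with mean $y$, and put $\rho=\mathbb E(Y-y)^+=\frac12\mathbb E|Y-y|$. Then $y\pm\rho\in I_x$ and

$$\tfrac12p_x(y+\rho)+\tfrac12p_x(y-\rho)\le\mathbb E\,p_x(Y).$$

**PROOF OF PROPOSITION 2:** We have $y+\rho=\mathbb E\max(Y,y)$ and $y-\rho=\mathbb E\min(Y,y)$. Jensen's inequality gives $p_x(y+\rho)+p_x(y-\rho)\le\mathbb E\,p_x(Y)+p_x(y)\le2\,\mathbb E\,p_x(Y)$. □

**PROPOSITION 3:** For every $t\in I_x$ and every plan $z$,

$$\hat p_x\Big(\frac{\varphi^c_x+t}2\Big)\le\frac{u^c_x+p_x(t)}2,\qquad \hat C\Big(\frac{z^c+z}2\Big)\le\frac{v+\delta+C(z)}2. \tag{3}$$

**PROOF OF PROPOSITION 3:** Let $Y$ equal $t$ with probability $1/2$, and each of $\varphi^c_x\pm w_x$ with probability $1/4$. Its mean is $y=(\varphi^c_x+t)/2$. With $h=|y-\varphi^c_x|$, we get

$$\rho=\tfrac14\big(\max(w_x,h)+h\big)\ge\tfrac14(w_x+h).$$

The grid interval containing $y$ has length at most $(w_x+h)/4$, so it lies in $[y-\rho,y+\rho]$. Thus $\hat p_x(y)\le\frac12p_x(y+\rho)+\frac12p_x(y-\rho)$, and Proposition 2 gives the first inequality.

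For the second, apply the first at $t=m_x\pm s_x$. Then use (S1) and the monotonicity and convexity of $F$. □

### 3.3. Solving for a Fixed Multiplier

**Moves.** Fix $\lambda$ and put $f_x(t)=\psi_x(\hat p_x(\varphi^c_x+t)-a_x\cdot\lambda)$. This function is convex. A *move* is a pair $q=(r,l)$ of nonnegative vectors such that

$$\varphi^c_x+r_x\in I_x,\qquad \varphi^c_x-l_x\in I_x,\qquad \sum_xr_x=\sum_xl_x .$$

A cell may move in both directions at once. Define

$$H(q)=b\cdot\lambda+\sum_x\big[f_x(r_x)+f_x(-l_x)-f_x(0)\big],\qquad z(q)=\big(\lambda,\ \varphi^c+r-l,\ \min(r,l)\big).$$

Then $z(q)$ is a plan, and $d_x(z(q))=\max(r_x,l_x)$.

**PROPOSITION 4:** Every move satisfies $\hat C(z(q))\le H(q)$. Conversely, for every plan $z$ with multiplier $\lambda$, there is a move $\bar q$ with $H(\bar q)\le\hat C(z)$ and $\max(\bar r_x,\bar l_x)\ge d_x(z)/2$ for all $x$.

**PROOF OF PROPOSITION 4:** We work in one cell and drop its index. By symmetry, suppose $r\ge l$, and put $G=f(r)+f(-l)-f(0)$. Convexity gives $f(r-l)\le G$ and $f(r-2l)+f(0)\le f(r-l)+f(-l)$. Therefore

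$$f(r)+f(r-2l)\le G+f(r-l)\le2G,$$

which proves the first claim.

For the converse, suppose by symmetry that $h=m-\varphi^c\ge0$. If $s\le h$, take $(\bar r,\bar l)=(h,0)$. Otherwise take $\bar r=(s+h)/2$ and $\bar l=(s-h)/2$. In both cases $\bar r-\bar l=h$ and $\bar r\ge(h+s)/2$. Midpoint convexity gives

$$f(\bar r)+f(-\bar l)-f(0)\le\tfrac12f(h+s)+\tfrac12f(h-s).\qquad\square$$

**Rewarding long moves.** Let $\beta$ be the concave piecewise linear function on $[0,\infty)$ with $\beta((5/4)^j-1)=j$. Then $\lg(1+t)-1\le\beta(t)\le\lg(1+t)$. For $\tau\ge0$, consider the problem

$$\min_q\ H(q)-\tau B(q),\qquad B(q)=\sum_x\big[\beta(r_x/w_x)+\beta(l_x/w_x)\big]. \tag{4}$$

The next inequality controls both the cost of a solution and the extent of all competing plans.

**PROPOSITION 5:** Let $\tau=\delta/(320n)$, and let $q$ be any solution of (4). For every plan $z$ with multiplier $\lambda$,

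$$C(z(q))+2\tau\sum_x\lg\Big(1+\frac{d_x(z)}{2\,(w_x+d_x(z(q)))}\Big)\le\hat C(z)+\frac\delta{16}. \tag{5}$$

**PROOF OF PROPOSITION 5:** Take $\bar q$ from Proposition 4, and compare $q$ with $(q+\bar q)/2$. Since $H$ is convex,

$$H(q)+2\tau\big[B\big((q+\bar q)/2\big)-B(q)\big]\le H(\bar q).$$

As $\lg2<4$,

$$\beta\Big(\frac{r_x+\bar r_x}{2w_x}\Big)-\beta\Big(\frac{r_x}{w_x}\Big)\ge\lg\Big(1+\frac{\bar r_x}{w_x+r_x}\Big)-5,$$

and the same holds for $l$. The constants contribute at most $20n\tau=\delta/16$. In each cell, keep the logarithm belonging to the larger of $\bar r_x,\bar l_x$, and drop the other, which is nonnegative. Proposition 4 now gives (5). □

**PROPOSITION 6:** Given $\lambda$, $\tau\ge0$ and an integer $J\ge n$, one can compute a move in $O(J)$ operations. This move solves (4) whenever every solution $q$ of (4) satisfies $D(z(q))+3n\le J$.

**PROOF OF PROPOSITION 6:** The objective is a constant plus a sum of convex piecewise linear functions of the single variables $r_x$ and $l_x$. Their pieces are the grid intervals, cut where $\hat p_x-a_x\cdot\lambda$ changes sign. By convexity there are at most two such cuts in each cell.

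Read outward from $\varphi^c_x$, the pieces form $n$ right lists and $n$ left lists, each sorted by slope. The next piece of a list is generated in $O(1)$ operations. Break ties by position in the list, then by cell.

Use (T1) to select the first $J$ right pieces and the first $J$ left pieces, or all of them if there are fewer. Give each selected piece a variable between zero and its length. Use (T2) to minimize the resulting linear cost, subject to equality of the right and left totals. Summing within each list gives a move. By convexity, its objective in (4) is at most the value of this linear program.

For a given total $\sum r_x=\sum l_x$, it is optimal to fill the pieces of each side in sorted order. So some solution $q$ of (4) uses an initial segment on each side. Each segment has at most $D(z(q))+3n$ pieces. Under the hypothesis, all these pieces were selected, and the computed move is optimal. □

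## 4. ALGORITHM

**Initialization.** The following statement is proved in the Appendix.

**PROPOSITION 7:** In $O(n)$ operations one can pass to an equivalent instance and compute a $2$-state for it. The new instance has between $1$ and $k+1$ equations. Every plan has the same center and spread as some plan in $\Omega_2$.

From now on, $k$ and $n$ refer to this instance.

**Candidate multipliers.** Given a $\delta$-state, define in the coordinates of $S$

$$\mathcal N=\Big\{\tfrac12\lambda^c+\tfrac14\xi:\ \xi\in\tfrac1k\mathbb Z^k\cap[-9R,9R]^k\Big\}.$$

This set has $N-k-2$ points. Since $S\supset[0,1/k]^k$,

$$\text{for every }\xi\in[-8R,8R]^k\text{ there is }\lambda'\in S\text{ with }\tfrac12\lambda^c+\tfrac14\xi+\tfrac14\lambda'\in\mathcal N. \tag{6}$$

**One round.** Perform the following steps.

1. For each $\lambda\in\mathcal N$, apply Proposition 6 with $\tau=\delta/(320n)$ and $J=(2K+7)n$. Let $z^\lambda$ be the plan of the computed move. Evaluate each $C(z^\lambda)$, and let $z^{\min}$ be a cheapest of these plans.
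2. Form the list $Z$ of $z^0,\dots,z^k$ and all $z^\lambda$ with $C(z^\lambda)\le C(z^{\min})+2\delta$.
3. Choose $k+1$ members of $Z$ whose multipliers span a simplex $S^+$ of largest volume. Their images under $z\mapsto(47z^{\min}+z)/48$ are the $k+1$ plans of the new state.
4. Consider a random plan $(\lambda,m,s)$. It equals $z^{\min}$ with probability $47/48$. Otherwise it is uniform on $Z$ together with the old base plan. Put $Y=m\pm s$, with an independent fair sign. The new base plan is
$$\tilde\lambda^c=\mathbb E\lambda,\qquad\tilde\varphi^c=\mathbb EY,\qquad\tilde w_x=\mathbb E(Y_x-\tilde\varphi^c_x)^+ .$$

The expectations are finite sums, so the round is deterministic. It does not need to know $v$.

**PROPOSITION 8:** One round takes $O(n)$ operations and turns a $\delta$-state into a $(7\delta/8)$-state.

**PROOF OF PROPOSITION 8:** The operation count follows from Proposition 6, since $N$ and $K$ depend only on $k$.

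*The relevant subproblems are solved exactly.* Let $\bar z\in\Omega_\delta$. By Proposition 1 and (6), there is $z'\in\operatorname{conv}(z^0,\dots,z^k)$ such that

$$z^\sharp=\tfrac12z^c+\tfrac14\bar z+\tfrac14z' \tag{7}$$

has its multiplier $\lambda$ in $\mathcal N$. By (3),

$$\hat C(z^\sharp)\le v+\tfrac34\delta+\tfrac14\big(C(\bar z)-v\big)\le v+\delta. \tag{8}$$

By (5), every solution $q$ of (4) at this $\lambda$ has $z(q)\in\Omega_{17\delta/16}$. Proposition 1 gives $D(z(q))\le(2K+4)n$. So Proposition 6 returns an exact solution. Since $C(z^{\min})\ge v$, we have $z^\lambda\in Z$. Since $C(z^\lambda)\ge v$, inequality (5) also gives

$$\sum_x\lg(1+t_x)\le\frac{17\delta/16}{2\tau}=170n,\qquad\text{where } t_x=\frac{d_x(z^\sharp)}{2\,(w_x+d_x(z^\lambda))}. \tag{9}$$

*Costs and (S1).* Taking $\bar z=z^*$ in (8) and using (5), we get $C(z^{\min})\le v+13\delta/16$. Hence $Z\subset\Omega_{3\delta}$. As $13/16+3/48=7/8$, the plans of step 3 lie in $\Omega_{7\delta/8}$.

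By Proposition 2, the new base is a plan and $\tilde u^c\le\mathbb E\,p(Y)$. Therefore

$$F(\tilde\lambda^c,\tilde u^c)\le\mathbb E\,F\big(\lambda,\tfrac12p(m+s)+\tfrac12p(m-s)\big)\le v+7\delta/8 .$$

Here the term of the old base is bounded by (S1), and every other term by the cost of its plan.

*Condition (S2).* The simplex $S$ is a candidate in step 3, so $S^+$ is nondegenerate. Use the coordinates of $S^+$. By maximality of its volume, all multipliers of $Z$ lie in $[-1,1]^k$. By (7), each $\bar\lambda\in\Lambda_\delta$ satisfies

$$\bar\lambda+2\lambda^c=4\lambda-\lambda'\in[-5,5]^k .$$

Thus $\operatorname{vol}\Lambda_{7\delta/8}\le\operatorname{vol}\Lambda_\delta\le10^kk!\operatorname{vol}S^+$. The new simplex has volume $48^{-k}\operatorname{vol}S^+$, which gives (S2).

*Condition (S3).* Each outcome of step 4 has probability at least $1/(96N)$. Since $\tilde w_x=\mathbb E(Y_x-\tilde\varphi^c_x)^+=\mathbb E(\tilde\varphi^c_x-Y_x)^+$, every value of $Y_x$ lies within $96N\tilde w_x$ of $\tilde\varphi^c_x$. Consequently,

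$$w_x\le\Gamma\tilde w_x,\qquad|\varphi^c_x-\tilde\varphi^c_x|\le\Gamma\tilde w_x,\qquad d_x(z)\le\Gamma\tilde w_x\quad(z\in\operatorname{conv}Z).$$

In particular, positive spreads stay positive. Let $\tilde d_x$ be the distance defined by the new base. For $\bar z\in\Omega_\delta$, equation (7) gives

$$\tilde d_x(\bar z)\le4d_x(z^\sharp)+d_x(z')+|\varphi^c_x-\tilde\varphi^c_x|\le(16\Gamma t_x+2\Gamma)\,\tilde w_x .$$

So $1+\tilde d_x(\bar z)/\tilde w_x\le16\Gamma(1+t_x)$. By (9), the new value of $D(\bar z)$ is at most $(\lg(16\Gamma)+170)n\le Kn$. □

**Computing the target strategy.** By (S1), the allocation $\varphi^c$ guarantees a payoff of at most $v+\delta$. It remains to find an exactly feasible strategy for the target.

**PROPOSITION 9:** From the state reached after $T$ rounds, with $\delta=2(7/8)^T$, one can compute in $O(n(T+1))$ operations an $\alpha\in\mathcal A$ such that $P_{nd}(\alpha,\varphi)\ge v-7\delta$ for all $\varphi\in\mathcal R$.

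**PROOF OF PROPOSITION 9:** Put $V(\lambda)=\min_{y\in\mathcal R}F(\lambda,\hat p(y))$. Then $V\ge v$ everywhere, and $V>v+\delta$ outside $\Lambda_\delta$.

*Supporting planes.* By Propositions 1 and 7, every plan has $D(z)\le(2K+\lg(2/\delta))n\le(2K+T)n$. So Proposition 6, with $\tau=0$ and $J=(2K+T+3)n$, solves (4) exactly at each $\lambda\in\mathcal N$. By Proposition 4 and convexity, the center $y^\lambda=\varphi^c+r-l$ attains $V(\lambda)$.

Locate $y^\lambda$ in the grids, in $O(J)$ operations. The one-sided slopes there give a budget multiplier $\eta$ such that each $y^\lambda_x$ minimizes $\psi_x(\hat p_x(t)-a_x\cdot\lambda)-\eta t$ on $I_x$. By the minimax theorem, there is $\alpha^\lambda(x)$ such that $(\alpha^\lambda(x),y^\lambda_x)$ is a saddle point of

$$(\alpha,t)\mapsto\alpha\,\big(\hat p_x(t)-a_x\cdot\lambda\big)-\eta t\qquad\text{on }[\alpha_1(x),\alpha_2(x)]\times I_x .$$

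This condition consists of $O(1)$ linear inequalities in $\alpha^\lambda(x)$, so a solution is found in constant time. Put

$$g_\lambda=b-\sum_x\alpha^\lambda(x)a_x,\qquad \ell_\lambda(\xi)=V(\lambda)+g_\lambda\cdot(\xi-\lambda).$$

Summing the saddle inequalities over the cells gives, for all $\xi$ and all $y\in\mathcal R$,

$$\ell_\lambda(\xi)\le g_\lambda\cdot\xi+\alpha^\lambda\cdot\hat p(y)\le F(\xi,\hat p(y)). \tag{10}$$

Hence $L=\max_{\lambda\in\mathcal N}\ell_\lambda$ satisfies $L\le V$.

*A global lower bound on $L$.* Use the coordinates of $S$, and let $\xi\in[-8R,8R]^k$. By (6), some $\lambda\in\mathcal N$ equals $\frac14\xi+\frac34\zeta$, where $\zeta=(2\lambda^c+\lambda')/3$ and $\lambda'\in S$. The point $\zeta$ is the midpoint of $\lambda^c$ and $(\lambda^c+2\lambda')/3\in\Lambda_\delta$. So $\zeta\in\Lambda_\delta$, and (3) gives $V(\zeta)\le v+\delta$. Thus

$$L(\xi)\ge\ell_\lambda(\xi)=4V(\lambda)-3\ell_\lambda(\zeta)\ge4V(\lambda)-3(v+\delta)\ge v-3\delta .$$

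If $\xi$ is on the boundary of the cube, then $\|\lambda\|_\infty\ge2R-\frac34R>R$. In that case $V(\lambda)>v+\delta$, and the same computation gives $L(\xi)>v+\delta$. On the other hand, $L(\lambda^c)\le V(\lambda^c)\le v+\delta$, and $\lambda^c$ is inside the cube. By convexity, $L>v+\delta$ outside the cube. So $L\ge v-3\delta$ on all of $\mathbb R^k$.

*Averaging.* By linear programming duality, some convex combination $\sum\gamma_\lambda\ell_\lambda$ is a constant that is at least $v-3\delta$. The weights solve a linear program whose size depends only on $k$.

Put $\alpha=\sum\gamma_\lambda\alpha^\lambda$. Since $\sum\gamma_\lambda g_\lambda=0$, we have $\alpha\in\mathcal A$. By (10), $\alpha\cdot\hat p(y)\ge v-3\delta$ for all $y\in\mathcal R$. Taking $y=(\varphi^c+\varphi)/2$ and using (3), we get

$$\alpha\cdot u^c+P_{nd}(\alpha,\varphi)\ge2v-6\delta .$$

Finally, $\alpha\cdot u^c\le F(\lambda^c,u^c)\le v+\delta$. □

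**The complete procedure.**

- i. Compute a $2$-state by Proposition 7, and set $\delta=2$.
- ii. While $8\delta>\varepsilon$, perform one round and replace $\delta$ by $7\delta/8$.
- iii. Return $\varphi^c$ and the distribution $\alpha$ of Proposition 9.

## 5. RESULTS

### 5.1. The Upper Bound

**PROOF OF THEOREM 1:** The procedure makes $T=\lceil\log_{8/7}(16/\varepsilon)\rceil$ rounds. By Propositions 7–9, it uses $O(n(T+1))=O(n\log(1/\varepsilon))$ operations. Both returned strategies are feasible. Their gap is at most $(v+\delta)-(v-7\delta)=8\delta\le\varepsilon$. □

### 5.2. A Comparison with de Guenin's Problem

We now show that the problem with a known distribution already requires this many evaluations. Each cell but one hides a string of order $\log(1/\varepsilon)$ bits.

**A family of functions.** For $\sigma\in\{-1,1\}^M$, put

$$c_0=0,\qquad c_j=c_{j-1}+\tfrac18\sigma_j16^{1-j},\qquad Q_j=(c_j-16^{-j},\,c_j+16^{-j}).$$

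These intervals are nested. Given $\sigma_1,\dots,\sigma_{j-1}$, the two possible choices of $Q_j$ are disjoint.

Let $U$ have a smooth symmetric density supported in $[-1/16,1/16]$. Put $X_M=c_M+16^{-M}U$. Let $X_{j-1}$ equal $X_j$ with probability $1/2$, and each of

$$c_{j-1}+16^{1-j}\big(\tfrac12\sigma_j+U\big),\qquad c_{j-1}+16^{1-j}\big(-\tfrac34\sigma_j+U\big) \tag{11}$$

with probability $1/4$. By downward induction, $\mathbb EX_j=c_j$ and $|X_j-c_j|\le\frac{13}{16}16^{-j}$.

The function $g_\sigma(t)=\mathbb E|t-X_0|$ is smooth and convex, with $|g_\sigma'|\le1$ and $g_\sigma(\pm1)=1$. It has two further properties.

First, near any $t\notin Q_j$ we have $\mathbb E|t-X_j|=|t-c_j|$. So near such a point, $g_\sigma$ depends only on $\sigma_1,\dots,\sigma_j$.

Second, the two components in (11) have equal weights and lie on opposite sides of $Q_j$. Their joint contribution to $g_\sigma$ is therefore minimal at $c_M$. Hence, for $t\notin Q_M$,

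$$g_\sigma(t)-\min g_\sigma\ge2^{-M}\big(|t-c_M|-\mathbb E|X_M-c_M|\big)\ge\tfrac3{16}\,32^{-M}. \tag{12}$$

**PROOF OF THEOREM 2:** Let $\nu=n-1$, and let $M$ be the largest integer with $\frac3{16}32^{-M}>64\varepsilon$. Choose independent uniform strings $\sigma^1,\dots,\sigma^\nu$. For $1\le x\le\nu$, set

$$I_x=[0,2],\qquad\alpha(x)=\frac1{2\nu},\qquad p_x(t)=1-\frac t4+\frac{g_{\sigma^x}(t-1)-1}8+\varepsilon\Big(\frac t2\Big)^2 .$$

For the remaining cell, set

$$I_0=[0,2\nu],\qquad\alpha(0)=\frac12,\qquad p_0(t)=1-\frac t{4\nu}+\varepsilon\Big(\frac t{2\nu}\Big)^2 .$$

Take $\phi_o=2\nu$. For small $\varepsilon$, these functions have all the stated properties.

Cell $0$ absorbs whatever effort the others leave. On $\mathcal R$, the payoff is a constant, plus $\frac1{16\nu}\sum_{x\ge1}g_{\sigma^x}(\varphi(x)-1)$, plus a term in $[0,\varepsilon]$. At an $\varepsilon$-saddle point, the average excess of the $g_{\sigma^x}$ over their minima is therefore at most $32\varepsilon$. By (12), at least $\nu/2$ cells have $\varphi(x)-1$ in their own interval $Q_M$.

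Strengthen the oracle as follows. A query $(x,t)$ reveals $\sigma^x$ up to the first $j\ge1$ with $t-1\notin Q_j$, or the whole string if there is no such $j$. This determines $p_x$ near $t$. Given the past, the unrevealed bits are independent and uniform. Each newly revealed bit ends the answer with probability at least $1/2$. So a query reveals at most two new bits in expectation.

Append $\nu$ queries at the returned allocation. On success, at least $\nu M/2$ bits are then known. If the algorithm makes $\bar n$ queries in expectation, then $2(\bar n+\nu)\ge\frac23\cdot\frac{\nu M}2$. This gives $\bar n\ge(n-1)(M/6-1)$. Since $M=\frac15\log_2(1/\varepsilon)-O(1)$, the theorem follows. □

## 6. CONCLUSION

For convex nondetection functions given by their values, the game of Dambreville and Le Cadre has the same worst-case order of complexity as de Guenin's problem, namely $n\log(1/\varepsilon)$. This remains true when a fixed number of linear constraints is added for the target.

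The constants in our algorithm are large and grow faster than exponentially with $k$, so we make no claim about practical speed. The analysis assumes exact real arithmetic. It does not cover several search budgets or a growing number of target constraints.

## APPENDIX: COMPUTING THE INITIAL STATE

**PROOF OF PROPOSITION 7:**

*Reducing the equations.* First add a slack cell with bounds $0$ and $2$, and a new equation fixing its value at $1$. This only serves to keep the space $W$ below nonzero.

Put $h(\lambda)=F(\lambda,0)$. By (2), $h$ is positively homogeneous, and it is nonnegative because $\mathcal A\ne\emptyset$. By (1), we have $0\le v\le1$, and for every $y\in\prod_xI_x$,

$$h(\lambda)\le F(\lambda,p(y)),\qquad F(\lambda+e,p(y))\le h(\lambda)+1. \tag{13}$$

These facts remain true when bounds are tightened without changing $\mathcal A$.

Let $W$ be the span of the $a_x$ with $\alpha_1(x)<\alpha_2(x)$. For any $\alpha$ between the bounds, comparison with a point of $\mathcal A$ shows that $b-\sum\alpha(x)a_x\in W$. So $F$ depends on $\lambda$ only through its projection on $W$.

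For $i=1,\dots,\dim W$, choose a nonzero $g_i\in W$ orthogonal to the vectors $\lambda^1,\dots,\lambda^{i-1}$ already constructed. Use (T3) to minimize $h$ on each of the two hyperplanes $g_i\cdot\lambda=\pm1$ of $W$. Let $\lambda$ be the better minimizer. There are two cases.

CASE a: $h(\lambda)=0$. Every $\alpha\in\mathcal A$ attains the maximum defining $h(\lambda)$. So $\alpha(x)=\alpha_1(x)$ when $a_x\cdot\lambda>0$, and $\alpha(x)=\alpha_2(x)$ when $a_x\cdot\lambda<0$. Tighten the bounds accordingly and start again. The new $W$ is a subspace of the old one orthogonal to $\lambda$, so there are at most $k$ restarts.

CASE b: $h(\lambda)>0$. Put $\lambda^i=\lambda/h(\lambda)$. This point maximizes $|g_i\cdot\xi|$ over $Q=\{\xi\in W:h(\xi)\le1\}$.

When the loop ends, project $a_x$, $b$ and $e$ on $W$. This preserves $\mathcal A$, the values of $F$, and (13). Identify $W$ with $\mathbb R^k$, where $k$ now denotes its dimension.

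Put $\lambda^0=0$ and $S_0=\operatorname{conv}(\lambda^0,\dots,\lambda^k)$. The matrix $(g_i\cdot\lambda^j)$ is triangular with nonzero diagonal. So $S_0$ is nondegenerate, and $Q$ lies in the parallelotope

$$\{\xi:\ |g_i\cdot\xi|\le|g_i\cdot\lambda^i|\text{ for all }i\},$$

whose volume is $2^kk!\operatorname{vol}S_0$. By (13), $\Lambda_2\subset3Q$. Therefore

$$\operatorname{vol}\Lambda_2\le6^kk!\operatorname{vol}S_0\le R\operatorname{vol}S_0. \tag{14}$$

*Choosing the effort.* If $\phi_o$ equals $\sum\varphi_1(x)$ or $\sum\varphi_2(x)$, the allocation is forced. Shrink each $I_x$ to a point; then $D=0$.

Otherwise, measure all efforts from the lower ends if $2\phi_o\le\sum(\varphi_1(x)+\varphi_2(x))$, and from the upper ends if not. We may then assume $I_x=[0,T_x]$ and $0<\phi_o\le\sum T_x/2$. Median partitioning finds, in $O(n)$ operations, a $\theta>0$ with $\sum\min(T_x/2,\theta)=\phi_o$. Put

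$$\varphi^c_x=w_x=\min(T_x/2,\theta).$$

Let $z$ be any plan. If $w_x=T_x/2$, then $d_x(z)\le w_x$. Otherwise $w_x=\theta$, and $d_x(z)\le\theta+2m_x$ because $s_x\le m_x$. Since $\phi_o\le n\theta$,

$$\sum_xd_x(z)/w_x\le n+2\phi_o/\theta\le3n .$$

By concavity, $D(z)\le n\lg4\le Kn$.

*The state.* Take the base plan $(e,\varphi^c,w)$ and the plans $z^i=(e+\lambda^i,\varphi^c,0)$. By (13), each $z^i$ has cost at most $2$, and (S1) holds with $\delta=2$. Condition (S2) follows from (14), and (S3) was just proved. Finally, (13) shows that every plan with multiplier $e$ lies in $\Omega_2$. □

## REFERENCES

[1] B. Bahamondes and M. Dahan, Hide-and-seek game with capacitated locations and imperfect detection, arXiv:2301.11541, 2023.

[2] E. Balas and E. Zemel, An algorithm for large zero-one knapsack problems, *Oper Res* 28 (1980), 1130–1154.

[3] G. Braun, C. Guzmán, and S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, *IEEE Trans Inform Theory* 63 (2017), 4709–4724.

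[4] S. Chubanov, A polynomial-time descent method for separable convex optimization problems with linear constraints, *SIAM J Optim* 26 (2016), 856–889.

[5] F. Dambreville and J.-P. Le Cadre, Constrained minimax optimization of continuous search efforts for the detection of a stationary target, *Nav Res Logist* 54 (2007), 589–601.

[6] J. de Guenin, Optimum distribution of effort: An extension of the Koopman basic theory, *Oper Res* 9 (1961), 1–7.

[7] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan, and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811, 2022.

[8] S. Dong, Y.T. Lee, and G. Ye, A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path, *Proc 53rd ACM STOC*, 2021.

[9] G.N. Frederickson, An optimal algorithm for selection in a min-heap, *Inform Comput* 104 (1993), 197–214.

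[10] G.N. Frederickson and D.B. Johnson, The complexity of selection and ranking in X+Y and matrices with sorted columns, *J Comput Syst Sci* 24 (1982), 197–208.

[11] L. Hellerstein and T. Lidbetter, A game theoretic approach to a problem in polymatroid maximization, arXiv:2104.10236, 2021.

[12] D.S. Hochbaum, Lower and upper bounds for the allocation problem and other nonlinear optimization problems, *Math Oper Res* 19 (1994), 390–409.

[13] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J ACM* 37 (1990), 843–862.

[14] H. Kaplan, L. Kozma, O. Zamir, and U. Zwick, Selection from heaps, row-sorted matrices and X+Y using soft heaps, arXiv:1802.07041, 2018.

[15] B.O. Koopman, *Search and screening: General principles with historical applications*, MORS Heritage Series, Alexandria, VA, 1999.

[16] H.W. Lenstra, Jr., Integer programming with a fixed number of variables, *Math Oper Res* 8 (1983), 538–548.

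[17] N. Megiddo, Linear programming in linear time when the dimension is fixed, *J ACM* 31 (1984), 114–127.

[18] R.R. Meyer, Two-segment separable programming, *Manage Sci* 25 (1979), 385–395.

[19] T. Nakai, Search models with continuous effort under various criteria, *J Oper Res Soc Jpn* 31 (1988), 335–351.

[20] A.S. Nemirovsky and D.B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, New York, 1983.

[21] E. Zemel, An O(n) algorithm for the linear multiple choice knapsack problem and related problems, *Inform Process Lett* 18 (1984), 123–128.
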